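\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem*{proske}{Proof Sketch}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\clip}{clip}

\title{Stable Gradient Descent without Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sensitivity bound for gradient descent, a basic tool for privacy and generalization, is usually proved by assuming that every loss is convex. We determine how far it extends to non-convex losses. With high probability, gradient descent on the sample inherits the stability of gradient descent on the population risk, up to a threshold set by the continuity of the Hessians. The dimension enters only through logarithms. If the population risk is convex and the Hessians are $\theta$-H\"older, this gives excess risk $\tilde O(n^{-\theta/(1+\theta)})$. We prove a matching lower bound, in polynomial dimension, for all algorithms that query the empirical risk. Thus Lipschitz Hessians are exactly the point on the H\"older scale where full-batch learning catches up with stochastic gradient descent. There, noisy full-batch gradient descent also attains the optimal differentially private rate for convex losses, up to logarithms.
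\end{abstract}

\section{Introduction}

An algorithm whose output barely moves when one record is replaced generalizes \cite{BE02}, and can be made private by adding noise \cite{DMNS06,CMS11}. Zhang, Zheng, Mou and Wang \cite{ZZMW17}, building on Hardt et al.\ \cite{HRS16}, used this principle to obtain fast private empirical risk minimization (ERM). Their key lemma says that $T$ steps of gradient descent (GD) with step size $\eta$ on smooth, $L$-Lipschitz, convex losses have sensitivity $O(L\eta T/n)$. Bounds of this kind later led to the optimal rates for private stochastic convex optimization \cite{BFTT19,FKT20}.

For non-convex losses the same argument gives a bound exponential in $\eta T$, and \cite{ZZMW17} treats them with a stochastic algorithm instead. The difficulty is present even when the population risk is convex. One pass of stochastic gradient descent (SGD) then has excess risk $O(n^{-1/2})$ in every dimension, because it needs only unbiased gradients \cite{GL13}. GD uses every record at every step, so its gradients are biased, and in high dimension the empirical risk can be far from convex.

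Existing analyses avoid this difficulty in three ways. Some assume curvature of the losses or of the empirical risk \cite{CP18,LY20,RR21,NHKK23}. Some transfer the population landscape to the sample, either by uniform convergence, which in general needs $n\gtrsim d$ \cite{MBM18}, or near a nondegenerate minimum \cite{YWM22}. Others run leave-one-out arguments for particular models \cite{MWCC20}. On the negative side, regularized ERM can fail when only the population risk is convex \cite{KSS21}, and on non-smooth convex losses all full-batch methods need more iterations than SGD \cite{ACKL21}. Two questions remain.
\begin{itemize}
\item[1.] For how long does the sensitivity bound of \cite{ZZMW17} hold when convexity is assumed only of the population risk?
\item[2.] Once it fails, can another algorithm working from the empirical risk do better?
\end{itemize}

One number answers both. Let $\omega$ be a modulus of continuity of the Hessians of the losses. The \emph{critical curvature} $\lambda_n$ is the solution of
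\begin{equation}\label{eq:crit}
\lambda_n=\omega\Big(\frac{L}{n\lambda_n}\Big).
\end{equation}
In time $\eta T=1/\lambda$ one record moves the iterate by about $L/(n\lambda)$. Equation \eqref{eq:crit} finds the scale at which this movement can change a Hessian by $\lambda$. Our contributions are the following.
\begin{itemize}
\item[1.] On typical samples GD has sensitivity at most $2L\eta T/n$ until time $1/\lambda_n$, up to logarithms (Theorem~\ref{thm:sens}). The theorem also covers non-convex population risks whose gradient dynamics are stable.
\item[2.] GD has excess risk $\tilde O(\lambda_nD^2+LD/\sqrt n)$, where $D$ bounds the norm of a population minimizer. Making it private adds only the term that is already necessary for convex losses (Theorem~\ref{thm:util}).
\item[3.] In high dimension no full-batch algorithm does better, even with randomization, higher derivatives and exponentially many queries. This determines the full-batch minimax risk in all parameters, up to logarithms (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
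\end{itemize}

The upper bound uses the dyadic argument of Feldman and Vondr\'ak \cite{FV19} and Bousquet et al.\ \cite{BKZ20}, which we apply to Hessians and to maps that are stable only with high probability, in the spirit of Kutin \cite{Kut02}. Stability and concentration of Hessians each require the other. We resolve this circularity by a Picard iteration on whole trajectories, which needs only $O(\log n)$ rounds. The lower bound uses Nesterov's chain \cite{Nes04} and random rotations \cite{WS16}. As in \cite{ACKL21}, sampling error hides the population solution. The additional ingredient is a smooth correction of mean zero that doubles this error at every link of the chain.

\textbf{Comparison with existing results.} Table~\ref{tab:comp} compares our rates with those given by uniform convergence \cite{MBM18}. The generalization guarantee of differential privacy \cite{DFH15,BNS16} is another general tool. It adds an error of order $\varepsilon$, and so gives $d^{1/4}/\sqrt n$ at best. A direct comparison of the sample and population trajectories avoids the dimension, but these are $L\eta T/\sqrt n$ apart, and for Lipschitz Hessians this gives only $n^{-1/4}$.

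\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Losses & Ours, full batch & Uniform convergence & Convex losses\\
\hline
Lipschitz Hessian & $\tilde\Theta(n^{-1/2})$ & $\tilde O(\sqrt{d/n})$ & $\Theta(n^{-1/2})$\\
\hline
$\theta$-H\"older Hessian & $\tilde\Theta(n^{-\theta/(1+\theta)})$ & $\tilde O(\sqrt{d/n})$ & $\Theta(n^{-1/2})$\\
\hline
Lipschitz Hessian, $(\varepsilon,\delta)$-DP & $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\big)$ & $\tilde O\big(\sqrt{d/n}+\frac{\sqrt d}{n\varepsilon}\big)$ & $\tilde\Theta\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\big)$\\
\hline
\end{tabular}
\caption{Excess risk for a convex population risk, with all regularity constants equal to one. The last column is the optimal rate when every loss is convex \cite{BFTT19}. Our lower bound holds for $d\gtrsim n^4$.}
\label{tab:comp}
\end{table}

\section{Preliminaries}

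\subsection{Setting}

Let $S=(\xi_1,\dots,\xi_n)$, $n\ge2$, be an i.i.d.\ sample. The empirical and population risks are
\[
F(w,S)=\frac1n\sum_{i=1}^nf(w,\xi_i),\qquad G(w)=\E_\xi f(w,\xi),\qquad w\in\R^d .
\]
Norms of matrices and higher derivatives are operator norms. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

\begin{assumption}\label{as:main}
Each $f(\cdot,\xi)$ is twice continuously differentiable, and for all $w,v,\xi,\xi'$,
\begin{gather*}
\|\nabla f(w,\xi)-\nabla f(w,\xi')\|\le L,\qquad \|\nabla^2f(w,\xi)\|\le\beta,\\
\|\nabla^2f(w,\xi)-\nabla^2f(v,\xi)\|\le\omega(\|w-v\|).
\end{gather*}
Here $\omega:[0,\infty)\to[0,\infty)$ is concave, nondecreasing, and positive on $(0,\infty)$.
\end{assumption}

The first condition holds for $L/2$-Lipschitz losses. No loss is assumed convex. Concavity gives $\omega(at)\le a\,\omega(t)$ for $a\ge1$. Equation \eqref{eq:crit} has a unique positive solution, and for $\omega(t)=\rho t^\theta$ with $0\le\theta\le1$ it is
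\[
\lambda_n=\rho^{1/(1+\theta)}(L/n)^{\theta/(1+\theta)}.
\]
When $G$ is convex we assume it has a minimizer $w^*$ with $\|w^*\|\le D$. The excess risk of $w$ is $G(w)-G(w^*)$.

\begin{definition}[Full-batch algorithm, cf.\ \cite{ACKL21}]
A full-batch algorithm makes at most $Q$ adaptive, possibly randomized queries $w\in\R^d$ and then outputs a point. The answer to a query may be anything determined by the restriction of $F(\cdot,S)$ to an arbitrarily small neighborhood of $w$, such as its value and derivatives.
\end{definition}

\subsection{Differential Privacy}

Two samples are neighbors if they differ in one entry.

\begin{definition}[\cite{DMNS06}]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr(\mathcal A(S)\in A)\le \exp(\varepsilon)\Pr(\mathcal A(S')\in A)+\delta$ for all neighbors $S,S'$ and all events $A$.
\end{definition}

\begin{lemma}[\cite{BS16}]\label{lem:gauss}
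Suppose $T$ adaptively chosen queries, each of $L_2$-sensitivity at most $\Delta$, are answered with independent $\mathcal N(0,\sigma^2I)$ noise. Put $a=T\Delta^2/(2\sigma^2)$. The answers are $(a+2\sqrt{a\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\end{lemma}

\section{Main Results}

All upper bounds concern Algorithm~\ref{alg}, which is ordinary GD when $\sigma=0$. Complete proofs are in the appendix.

\begin{algorithm}[h]
\caption{Full gradient descent with optional noise}\label{alg}
\begin{algorithmic}[1]
\Require sample $S$, step size $\eta$, number of steps $T$, noise level $\sigma\ge0$, parameter $\mu\ge0$
\State $w_0:=0$
\For{$t=0$ to $T-1$}
\State draw $z_t\sim\mathcal N(0,\sigma^2I)$
\State $w_{t+1}:=w_t-\eta(\nabla F(w_t,S)+z_t)$
\EndFor
\Ensure the average $\bar w$ of $w_0,\dots,w_{T-1}$ with weights proportional to $(1-\eta\mu/4)^{-t}$
\end{algorithmic}
\end{algorithm}

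\subsection{Sensitivity of gradient descent}

In this subsection $z_0,\dots,z_{T-1}$ are arbitrary fixed vectors, and $G$ need not be convex. Fix a failure probability $\gamma\in(0,1)$ and put
\[
\ell=\log\frac{4(T+1)}\gamma,\qquad R=6L\sqrt{\ell/n},\qquad \Lambda=C\log^3\frac{nTd}{\gamma},
\]
with $C$ sufficiently large. For an input sequence $a=(a_t)_{t<T}$, let $\Phi(a)$ be the population trajectory
\[
v_0=0,\qquad v_{t+1}=v_t-\eta(\nabla G(v_t)+z_t+a_t).
\]
For a sequence of vectors, $\|\cdot\|_\infty$ denotes the largest Euclidean norm of an entry.

\begin{definition}[Gain]
The population dynamics have gain $\Gamma$ if $\|\Phi(a)-\Phi(a')\|_\infty\le\Gamma\|a-a'\|_\infty$ whenever $\|a\|_\infty,\|a'\|_\infty\le R$.
\end{definition}

\begin{lemma}\label{lem:gain}
Let $\eta\le1/\beta$, $\mu\ge0$ and $\Gamma=\min\{\eta T,1/\mu\}$. If $\nabla^2G\succeq\mu I$ on the balls of radius $\Gamma R$ around the points of $\Phi(0)$, then the population dynamics have gain $\Gamma$.
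\end{lemma}
\begin{proof}
On each ball the gradient step is $(1-\eta\mu)$-Lipschitz. Induction on $t$ gives $\|\Phi(a)_t-\Phi(a')_t\|\le\eta\sum_{j<t}(1-\eta\mu)^j\|a-a'\|_\infty$. The case $a'=0$ keeps the trajectories inside the balls.
\end{proof}

\begin{theorem}[Sensitivity]\label{thm:sens}
Suppose Assumption~\ref{as:main} holds and the population dynamics have gain $\Gamma\le1/(\Lambda\lambda_n)$. With probability at least $1-\gamma$ over $S$, for all $t\le T$ and all neighbors $S'$ of $S$,
\begin{gather*}
\|w_t(S)-w_t(S')\|\le\frac{2L\Gamma}{n},\\
\|\nabla F(w_t,S)-\nabla G(w_t)\|\le 6L\sqrt{\frac{\ell}{n}},\qquad
\|\nabla^2F(w_t,S)-\nabla^2G(w_t)\|\le\frac1{2\Gamma}.
\end{gather*}
\end{theorem}

With Lemma~\ref{lem:gain} this recovers both sensitivity bounds of \cite{ZZMW17}, namely $O(L\eta T/n)$ and $O(L/(\mu n))$, on typical samples of non-convex losses. The proof rests on the following lemma.

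\begin{lemma}\label{lem:dyadic}
Let $h(w,\xi)$ be symmetric $d\times d$ matrices with $\E_\xi h(w,\xi)=0$, $\|h\|\le M$, and $\|h(w,\xi)-h(v,\xi)\|\le\omega(\|w-v\|)$. Let $S\mapsto w(S)$ be a map whose range has diameter at most $ns$. Suppose there is an event $\mathcal S$ of probability at least $1-p$ such that $\|w(S)-w(S')\|\le s$ for all $S\in\mathcal S$ and all neighbors $S'$ of $S$. Then for $u\ge1$, except with probability $2n^2p+8nd\exp(-u)$,
\[
\Big\|\frac1n\sum_{i=1}^nh(w(S),\xi_i)\Big\|\le26\,u\lceil\log_2n\rceil\,\omega(s)+M\sqrt{8u/n}.
\]
\end{lemma}

\begin{proske}[Theorem~\ref{thm:sens}]
If an iterate has sensitivity $s=2L\Gamma/n$, Lemma~\ref{lem:dyadic} shows that the Hessian error there is below $1/(2\Gamma)$. This in turn keeps the sensitivity below $s$. Induction on $t$ fails, because each use of the lemma multiplies the failure probability by $2n^2$. Instead we start from the population trajectory, and repeatedly feed the gradient errors of the current trajectory into $\Phi$. Every round preserves stability and halves the distance between successive trajectories. After $\lceil\log_2n\rceil$ rounds a deterministic argument reaches the true iterates.
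\end{proske}

\subsection{Privacy and utility}

Theorem~\ref{thm:sens} holds on typical samples, whereas privacy must hold on all samples. We therefore obtain privacy from the noise $z_t$, and use the theorem for utility. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$ put
\[
\sigma^2=\frac{8TL^2\log(1/\delta)}{n^2\varepsilon^2},\qquad \zeta=\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}.
\]
Each gradient has sensitivity $L/n$, so Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP by Lemma~\ref{lem:gauss}. In the non-private case put $\sigma=0$ and $\zeta=1/\sqrt n$. Below, $\ell$ and $\Lambda$ are taken at $\gamma=1/n$.

\begin{theorem}[Utility]\label{thm:util}
Suppose Assumption~\ref{as:main} holds.
\begin{enumerate}
\item Let $G$ be convex. Take $\mu=0$, $T=\lceil\beta D/(L\zeta)\rceil$ and $\eta T=\min\{D/(L\zeta),\,1/(\Lambda\lambda_n)\}$. Then
\[
\E\,G(\bar w)-G(w^*)\le C\big(\Lambda\lambda_nD^2+\ell LD\zeta\big).
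\]
\item Let $G$ be $\mu$-strongly convex. Take $\eta=1/\beta$ and $T=\lceil\frac{4\beta}\mu\log(2+\beta\mu D^2n/L^2)\rceil$. If $\mu\ge\Lambda\lambda_n$, then
\[
\E\,G(\bar w)-G(w^*)=\tilde O\big(L^2\zeta^2/\mu\big).
\]
\end{enumerate}
\end{theorem}

For $\rho$-Lipschitz Hessians, $\lambda_n=\sqrt{\rho L/n}$. If $\rho D^2=O(L)$, the first bound is $\tilde O(LD\zeta)$, which is the optimal private rate for convex losses \cite{BST14,BFTT19}. The second bound applies once $n$ exceeds $\rho L/\mu^2$ by a polylogarithmic factor.

\subsection{Lower bound}

The term $\lambda_nD^2$ does not appear for SGD. We now show that no full-batch algorithm avoids it.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\lambda=\min\{\lambda_n,\beta,L/D\}$. Suppose
\[
\lambda\ge\frac{29L}{D\sqrt n},\qquad 0\le\mu\le\frac{c\lambda}{\log^2n},\qquad d\ge Cn^2(n^2+\log Q).
\]
For every full-batch algorithm with $Q$ queries there is a distribution of losses satisfying Assumption~\ref{as:main}, with $G$ $\mu$-strongly convex and $\|w^*\|\le D$, such that with probability at least $0.9$ the output $w$ has
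\[
G(w)-G(w^*)\ge\frac{c\lambda D^2}{\log^2n}.
\]
\end{theorem}

\begin{proske}
The population risk contains a convex chain of about $\log_2 n$ links. Each sample $S$ is assigned a subspace $E_S$, spanned by tilted copies of all directions of the chain but the last. The first tilt is no larger than the influence of one record, and the tilt doubles at each link. Near $E_S$ we correct the losses of the records in $S$, so that the empirical risk depends only on $\|w\|$ and the projection of $w$ onto $E_S$. Because of the doubling, the gradient of this correction is at most a constant times the distance to any other $E_{S'}$. So the corrections can be given disjoint supports and bounded Hessians. Their Hessians vary at the length scale in \eqref{eq:crit}. After a random rotation, the algorithm cannot find the last direction.
\end{proske}

For strongly convex $G$, the two theorems place the threshold for successful full-batch learning at $\mu\approx\lambda_n$, in the range of parameters where $\lambda=\lambda_n$ and Theorem~\ref{thm:lower} applies. For convex $G$ they give the minimax risk.

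\begin{corollary}\label{cor:minimax}
Let $Q\ge\lceil\beta D\sqrt n/L\rceil$ and $d\ge Cn^2(n^2+\log Q)$. Under Assumption~\ref{as:main} with $G$ convex, the minimax expected excess risk of full-batch algorithms with $Q$ queries is
\[
\min\Big\{\beta D^2,\ LD,\ \lambda_nD^2+\frac{LD}{\sqrt n}\Big\},
\]
up to factors polylogarithmic in $n$, $d$ and $Q$. For $\theta$-H\"older Hessians and unit constants, this is $n^{-\theta/(1+\theta)}$.
\end{corollary}

\section{Conclusion}

Convexity of the individual losses is not needed for the stability of gradient descent. Stability of the population dynamics suffices up to gain about $1/\lambda_n$, and for convex population risks the resulting rate is the best that any full-batch method can guarantee in high dimension.

Some questions are left open. The upper bound depends on $\log d$. The lower bound needs $d\gtrsim n^4$ and concerns local queries, so we have not determined the minimax risk in smaller dimension. For a general non-convex population risk the gain may be exponential in $\eta T$, and then Theorem~\ref{thm:sens} covers only logarithmic time.

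\appendix
\section{Appendix}

We use two standard inequalities.

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_k$ have norm at most $a$, and let $u>0$.
\begin{enumerate}
\item \textup{\cite{Pin94}} If they are martingale differences in $\R^d$, then $\Pr(\|\sum_jY_j\|>a\sqrt{2ku})\le2\exp(-u)$.
\item \textup{\cite{Tro12}} If they are independent centered symmetric $d\times d$ matrices, then $\Pr(\|\sum_jY_j\|>a\sqrt{8ku})\le2d\exp(-u)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:dyadic}}

For $B\subseteq[n]$ let $w_B=\E[w(S)\mid\xi_i,\ i\notin B]$. We first show that
\begin{equation}\label{eq:block}
\Pr\Big(\|w(S)-w_B\|>2s\sqrt{2u|B|}\Big)\le2\exp(-u)+np.
\end{equation}
Let $\mathcal F_j$ be generated by the records outside $B$ and the first $j$ records in $B$. Put $\pi_j=\Pr(S\notin\mathcal S\mid\mathcal F_j)$. Let $S^j$ be $S$ with the $j$th record of $B$ replaced by an independent copy. The Doob martingale of $w(S)$ has increments $Y_j=\E[w(S)-w(S^j)\mid\mathcal F_j]$. The difference inside has norm at most $s$ if $S^j\in\mathcal S$, and at most $ns$ always. Since $\Pr(S^j\notin\mathcal S\mid\mathcal F_j)=\pi_{j-1}$,
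\[
\|Y_j\|\le s+ns\,\pi_{j-1}.
\]
So $Y_j\mathbf 1\{\pi_{j-1}\le1/n\}$ are martingale differences bounded by $2s$. By Doob's maximal inequality, all these indicators equal one except with probability $np$. Lemma~\ref{lem:conc} gives \eqref{eq:block}.

Split $[n]$ recursively into nearly equal halves, down to singletons. The resulting tree has fewer than $2n$ nodes and depth at most $K=\lceil\log_2n\rceil$. The parent $B^+$ of a node $B$ has $|B^+|\le3|B|$. Telescoping along the path from the root to each leaf gives
\begin{align*}
\sum_ih(w(S),\xi_i)={}&\sum_ih(w_{[n]},\xi_i)+\sum_{B\ne[n]}\sum_{i\in B}\big[h(w_B,\xi_i)-h(w_{B^+},\xi_i)\big]\\
&+\sum_i\big[h(w(S),\xi_i)-h(w_{\{i\}},\xi_i)\big].
\end{align*}
The point $w_{[n]}$ is deterministic. So the first sum has norm at most $M\sqrt{8nu}$, except with probability $2d\exp(-u)$.

For a node $B\ne[n]$, condition on the records outside $B$. This fixes $w_B$ and $w_{B^+}$, and the terms of the inner sum become independent and centered. Except with probability $2d\exp(-u)$, that sum has norm at most $\sqrt{8u|B|}\,\omega(\|w_B-w_{B^+}\|)$.

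Exclude also the events in \eqref{eq:block} for all nodes. Then $\|w_B-w_{B^+}\|\le8s\sqrt{u|B|}$, so by concavity the inner sum is at most $23u|B|\omega(s)$. The double sum is therefore at most $23unK\omega(s)$. The last sum is at most $3n\sqrt u\,\omega(s)$. A union bound over the nodes completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sens}}

Write
\[
e(w,S)=\nabla F(w,S)-\nabla G(w),\qquad H(w,S)=\nabla^2F(w,S)-\nabla^2G(w).
\]
Then $\|e\|\le L$, replacing one record changes $e$ by at most $L/n$, and $H(\cdot,S)$ has modulus $2\omega$. Put
\[
s=\frac{2L\Gamma}n,\quad K=\lceil\log_2n\rceil,\quad N_0=16(T+1)n^3,\quad u=(K+2)\log N_0+\log\frac{2d}\gamma .
\]
Choose the constant in $\Lambda$ so that $\Lambda\ge480uK$. The hypothesis on $\Gamma$ gives $s\le L/(n\lambda_n)$, and hence
\begin{equation}\label{eq:small}
\omega(s)\le\lambda_n\le\frac1{480uK\Gamma}.
\end{equation}

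\paragraph{Step 1: Hessian errors at stable points.}
Let $h(w,\xi)=\nabla^2f(w,\xi)-\nabla^2G(w)$. It is the Jacobian of a vector field bounded by $L$, and it has modulus $2\omega$. Taylor's formula on a segment of length $t$ gives $\|h\|\le M:=2L/t+2\omega(t)$ for every $t>0$. Taking $t=4s\sqrt{8un}$ and using concavity,
\[
M\sqrt{8u/n}\le\frac1{4\Gamma}+64u\,\omega(s).
\]
So for any map $w(S)$ as in Lemma~\ref{lem:dyadic}, except with probability $2n^2p+8nd\exp(-u)$,
\begin{equation}\label{eq:Hbar}
\|H(w(S),S)\|\le\bar H:=\frac1{4\Gamma}+116uK\omega(s).
\end{equation}
By \eqref{eq:small}, $\bar H+4\omega(s)\le1/(2\Gamma)$. Hence
\begin{equation}\label{eq:ball}
\|H(v,S)\|\le\bar H\quad\Longrightarrow\quad\|H(\cdot,S)\|\le\frac1{2\Gamma}\ \text{ on the ball of radius $2s$ around $v$.}
\end{equation}

\paragraph{Step 2: the Picard trajectories are stable.}
Let $\clip$ be projection onto the centered ball of radius $R$. It is $1$-Lipschitz and does not increase norms. For every sample, define trajectories
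\[
w^0=\Phi(0),\qquad w^{k+1}(S)=\Phi\big((\clip e(w^k_t(S),S))_{t<T}\big).
\]
Always $\|w^k-w^0\|_\infty\le L\Gamma$, so each $w^k_t$ has range of diameter at most $ns$. Let $\mathcal S_0$ contain all samples, and let
\[
\mathcal S_{k+1}=\mathcal S_k\cap\big\{S:\ \|H(w^k_t(S),S)\|\le\bar H\text{ for all }t\le T\big\}.
\]
We claim that $\|w^k(S)-w^k(S')\|_\infty\le s$ for $S\in\mathcal S_k$ and every neighbor $S'$. This is trivial for $k=0$. If it holds for $k$ and $S\in\mathcal S_{k+1}$, then \eqref{eq:ball} gives
\[
\|e(w^k_t(S),S)-e(w^k_t(S'),S')\|\le\frac s{2\Gamma}+\frac Ln=\frac s\Gamma ,
\]
and the definition of gain proves the claim for $k+1$.

Let $p_k=\Pr(S\notin\mathcal S_k)$. By the claim and Step 1,
\[
p_{k+1}\le p_k+(T+1)\big(2n^2p_k+8nd\exp(-u)\big),
\]
so $p_k\le N_0^k\,d\exp(-u)$.

\paragraph{Step 3: successive trajectories approach each other.}
For $k<K$, $t\le T$ and $0\le j\le n$, consider the point $\frac jnw^k_t+(1-\frac jn)w^{k+1}_t$. It satisfies the hypothesis of Lemma~\ref{lem:dyadic} with the event $\mathcal S_K$. So \eqref{eq:Hbar} holds at all these points, except with probability $N_0^{K+2}d\exp(-u)=\gamma/2$. Since $w^0$ is deterministic, Lemma~\ref{lem:conc} gives
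\[
e_0:=\max_{t\le T}\|e(w^0_t,S)\|\le L\sqrt{2\ell/n},
\]
except with probability $\gamma/2$. Fix a sample $S$ for which both statements hold. The rest of the proof is deterministic.

Each segment $[w^k_t,w^{k+1}_t]$ with $k<K$ has length at most $ns$, so by \eqref{eq:ball} we have $\|H(\cdot,S)\|\le1/(2\Gamma)$ on all of it. It follows that $\|w^{k+2}-w^{k+1}\|_\infty\le\frac12\|w^{k+1}-w^k\|_\infty$, and so
\[
\|w^{k+1}-w^k\|_\infty\le2^{-k}\Gamma e_0\qquad(k\le K).
\]
Since $e_0\le L$, we get $\|w^{K+1}-w^K\|_\infty\le s/2$. Integrating $H$ along the segments also gives $\|e(w^K_t,S)\|\le2e_0$. In particular the clipping that defines $w^{K+1}$ is inactive.

\paragraph{Step 4: the true iterates.}
On the ball of radius $2s$ around $w^K_t$, the map $e(\cdot,S)$ is $1/(2\Gamma)$-Lipschitz. On this ball $e(\cdot,S)$, and $e(\cdot,S')$ for every neighbor $S'$, have norm at most $2e_0+3L/n\le R$.

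The true trajectory is $\Phi$ applied to the inputs $e(w_t,S)$, and $\Phi(a)_t$ depends only on $a_0,\dots,a_{t-1}$. Suppose $\|w_j-w^K_j\|\le s$ for all $j<t$. Then these inputs have norm at most $R$, and
\[
\|w_t-w^K_t\|\le\|w_t-w^{K+1}_t\|+\frac s2\le\Gamma\cdot\frac s{2\Gamma}+\frac s2=s.
\]
So this bound holds for all $t$. Likewise, if $\|w_j(S')-w_j(S)\|\le s$ for all $j<t$, then these points lie in the balls above, and
\[
\|w_t(S')-w_t(S)\|\le\Gamma\Big(\frac s{2\Gamma}+\frac Ln\Big)=s.
\]
This proves the sensitivity bound. The other two bounds hold because $w_t$ lies in the ball around $w^K_t$. \qed

\subsection{Proof of Theorem \ref{thm:util}}

In both cases $\eta\le1/\beta$. By Lemma~\ref{lem:gain}, Theorem~\ref{thm:sens} applies for every value of the noise. Since $\|e\|\le L$ on the failure event,
\[
\E\|e(w_t,S)\|^2\le\bar e^{\,2}:=37L^2\ell/n .
\]
Let $x=w_t-w^*$. For a convex $\beta$-smooth function, $\|\nabla G(w_t)\|^2\le\beta\ip{\nabla G(w_t)}x$. Hence
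\[
\|x-\eta\nabla G(w_t)\|^2\le\|x\|^2-\eta\ip{\nabla G(w_t)}x\le(1-\eta\mu/2)\|x\|^2-\eta\big(G(w_t)-G(w^*)\big).
\]
Put $A_t=\E\|w_t-w^*\|^2$ and $\Delta_t=\E\,G(w_t)-G(w^*)$. The noise $z_t$ is centered and independent of $(w_t,S)$. By Young's inequality, for every $b>0$,
\[
A_{t+1}\le(1+b)\big[(1-\eta\mu/2)A_t-\eta\Delta_t\big]+(1+1/b)\eta^2\bar e^{\,2}+\eta^2d\sigma^2 .
\]
Note that $\eta d\sigma^2\le8\eta TL^2\zeta^2$.

In the convex case take $b=1/T$, divide by $(1+b)^{t+1}$, and sum over $t<T$. Jensen's inequality gives
\begin{equation}\label{eq:risk}
\E\,G(\bar w)-G(w^*)\le3\Big(\frac{D^2}{\eta T}+2\eta T\bar e^{\,2}+\eta d\sigma^2\Big).
\end{equation}
Substituting the value of $\eta T$ proves the first bound.

In the strongly convex case take $b=\eta\mu/4$. Then
\[
A_{t+1}\le(1-b)A_t-\eta\Delta_t+5\eta\bar e^{\,2}/\mu+\eta^2d\sigma^2 .
\]
Dividing by $(1-b)^{t+1}$ and summing gives
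\[
\E\,G(\bar w)-G(w^*)\le\beta D^2(1-b)^T+5\bar e^{\,2}/\mu+\eta d\sigma^2 .
\]
The first term is at most $L^2/(\mu n)$, and $\eta T=\tilde O(1/\mu)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We build the instance at unit scale, with a parameter $\alpha\in[1/n,1/\sqrt n]$, and rescale at the end.

\paragraph{Directions.}
Let $N=10n^2$, $m=\lceil\log_2n\rceil$ and $\kappa_t=2^{t-m-1}$. Then $\kappa_0\le\alpha$ and $\kappa_{m+1}=1$. A record is uniform on $[N]$. With probability at least $0.95$ the records are distinct, and in this section $S,S'$ range over the $n$-subsets of $[N]$.

Take orthonormal vectors $b_0,\dots,b_N,u_1,\dots,u_{m+1}$. Take also $m$ subspaces of dimension $O(n\log n)$, orthogonal to these vectors and to each other. In the $t$th subspace choose unit vectors $y_{S,t}$, one for each $S$, at pairwise distance at least $1$. Random unit vectors achieve this, as there are at most $N^n$ subsets. Let $X$ be the span of everything chosen, so that $\dim X\le Cn^2$, and let $X_0=\spn\{b_0,\dots,b_N\}$. Put
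\[
p_j=b_0+n\alpha b_j,\qquad p_S=\frac1n\sum_{j\in S}p_j,\qquad \bar p=\frac1N\sum_{j=1}^Np_j,\qquad\hat p_S=\frac{p_S}{\|p_S\|}.
\]
All $p_S$ have the same norm, which lies in $[1,\sqrt2]$. Their inner products are positive, their average is $\bar p$, and $\|\hat p_S-\hat p_{S'}\|\ge\alpha$ for $S\ne S'$. Define
\[
E_S=\spn\{p_S,\ u_1+\kappa_1y_{S,1},\ \dots,\ u_m+\kappa_my_{S,m}\}.
\]
Let $\Pi_S$ be the orthogonal projection onto $E_S$, and $P_S$ the one onto $X\cap E_S^\perp$.

The first ingredient is a convex function that, near $E_S$, sees only the direction $p_S$.

\begin{lemma}\label{lem:gate}
There is a convex $C^\infty$ function $q\ge0$, depending only on the projection of $w$ onto $X_0$, such that:
\begin{enumerate}
\item[(a)] $\|\nabla^2q\|\le1$ and $\|\nabla^3q\|\le C/\alpha$;
\item[(b)] $q(w)=0$ if $\max_S\ip w{\hat p_S}\le1/2$;
\item[(c)] $q(w)=q(\Pi_Sw)$ if $\|P_Sw\|\le\alpha/20$;
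\item[(d)] $A(w):=q(w)-4\ip{\bar p}w$ has a minimizer $w_A\in X_0$ with $\|w_A\|\le19$ and $q(w_A)\ge8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal K=\{w:\ip w{\hat p_S}\le1\text{ for all }S\}$ and $q_0=\frac12\dist(\cdot,\mathcal K)^2$. This function is convex and $1$-smooth. Fix an even probability density on $[-1,1]$ that is the square of a smooth bump. Let $v\in X_0$ have i.i.d.\ coordinates with this density, scaled by $\alpha/20$, and set $q(w)=\E\,q_0(w+v)$.

(a) The first bound is inherited from $q_0$. Let $\pi$ be the density of $v$. The derivative of $\nabla^2q$ in a unit direction $y\in X_0$ is $-\E[\nabla^2q_0(w+v)\ip{\nabla\log\pi(v)}y]$. The coordinates of $\nabla\log\pi(v)$ are independent and centered, with variance $O(\alpha^{-2})$. Cauchy--Schwarz gives the second bound.

(b) Always $|\ip v{\hat p_S}|\le\frac\alpha{20}(1+n\alpha)\le\frac1{10}$, so $w+v\in\mathcal K$.

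(c) The projection of $w+v$ onto $X_0$ is $a\hat p_S+v'$, where $a=\ip w{\hat p_S}$, the coordinates of $v'$ are at most $\alpha/10$ in absolute value, and $\ip{v'}{\hat p_S}=\ip v{\hat p_S}=:a_v$. Let $o=(1-a_v)\hat p_S+v'$, so that $\ip o{\hat p_S}=1$. For $j\in[N]$, the $b_j$-coordinate of $o$ exceeds $\alpha/2$ if $j\in S$, and is at most $\alpha/10$ otherwise. So $S$ maximizes $\ip o{\hat p_{S'}}$ over $S'$, and $o\in\mathcal K$. Moving from $o$ in the direction $-\hat p_S$ stays in $\mathcal K$, because the $\hat p_{S'}$ have positive inner products. Therefore $\dist(w+v,\mathcal K)=(a+a_v-1)_+$, which depends on $w$ only through $a$.

(d) The function $A$ is convex. It is invariant under permutations of $b_1,\dots,b_N$, and under translations orthogonal to all $p_S$. Averaging $w$ over the permutations makes every $\ip w{p_S}$ equal to $t:=\ip w{\bar p}$. So it suffices to minimize over the line $\R\bar p$. On this line $q\ge q_0\ge\frac12(t/\sqrt2-1)_+^2$ by Jensen's inequality. Hence $A>0=A(0)$ when $t\notin[0,19]$, and a minimizer of norm at most $19$ exists. There $\|\nabla q\|=4\|\bar p\|\ge4$. A nonnegative $1$-smooth function satisfies $q\ge\frac12\|\nabla q\|^2$, so $q(w_A)\ge8$.
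\end{proof}

\paragraph{The population risk.}
Write $x_t=\ip w{u_t}$ for $1\le t\le m+1$, and let $x_0=(m+1)^{-1/2}$ be a constant. Fix a convex $C^\infty$ function $\phi$ with $\phi(t)=0$ for $t\le0$ and $\phi(t)=t-1/2$ for $t\ge1$. Then $0\le\phi'\le1$ and $\phi(t)\ge t-1/2$. Define
\begin{gather*}
g(w)=\frac1{4000}\sum_{t=1}^{m+1}(x_{t-1}-x_t)^2,\qquad r(w)=\phi(\|w\|^2-400),\\
\Psi=\phi(q+g-1-r),\qquad\Psi_S=\phi(q+g\circ\Pi_S-1-r).
\end{gather*}
We have $g(w)\le(1+\|w\|^2)/1000$ and $q(w)\le\|w\|^2/2$. Consequently
\begin{equation}\label{eq:closed}
\Psi(w)=\Psi_S(w)=0\qquad\text{if }\|w\|\ge29\text{ or }q(w)\le0.1 .
\end{equation}
Let $\Delta_0=1/(16000(m+1)^2)$ and $0\le\mu_0\le\Delta_0/362$. The population risk will be
\[
G(w)=\frac{\mu_0}2\|w\|^2-4\ip{\bar p}w+r(w)+\Psi(w).
\]
It is $\mu_0$-strongly convex, since $(a,b)\mapsto b+\phi(a-b)$ is convex and nondecreasing in both arguments.

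\begin{lemma}\label{lem:gap}
$G$ has a minimizer of norm at most $29$. If $\|w\|>29$ or $|x_{m+1}|\le x_0/2$, then $G(w)-\min G\ge\Delta_0/2$.
\end{lemma}
\begin{proof}
We have $G(0)=0$. For $\|w\|\ge29$ we have $G(w)\ge\|w\|^2-401-4\sqrt2\|w\|\ge1$. This proves the first claim and handles large $w$.

Everywhere, $G\ge A+g-3/2$. At $w^\circ=w_A+x_0\sum_tu_t$ we have $\|w^\circ\|^2\le362$, $g=r=0$ and $q\ge8$. Thus $G(w^\circ)\le\min A-3/2+\Delta_0/2$. If $|x_{m+1}|\le x_0/2$, Cauchy--Schwarz gives $g(w)\ge\Delta_0$.
\end{proof}

\paragraph{The corrections.}
Fix a $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\begin{gather*}
s_S(w)^2=\alpha^2+\sum_{t=1}^m\kappa_t^2\ip{\Pi_Sw}{u_t}^2,\qquad
B_S=\chi\Big(\frac{200^2\|P_Sw\|^2}{s_S(w)^2}\Big)(\Psi_S-\Psi),\\
V_S=\{w:\ \|w\|<30,\ q(w)>0,\ \|P_Sw\|<s_S(w)/100\}.
\end{gather*}
Each $B_S$ is $C^\infty$, and by \eqref{eq:closed} its support is contained in $V_S$. On $V_S$ we have $\alpha\le s_S\le16$.

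\begin{lemma}\label{lem:corr}
The sets $V_S$ are pairwise disjoint. Moreover $\|\nabla B_S\|,\|\nabla^2B_S\|\le C$ and $\|\nabla^3B_S\|\le C/\alpha$.
\end{lemma}

\begin{proof}
Let $w\in V_S$. By Lemma~\ref{lem:gate}(b), some $\ip w{\hat p_{S'}}$ exceeds $1/2$. Since $\|P_Sw\|<0.16$, this forces $\ip w{\hat p_S}>1/3$. Two vectors $v,v'$ with equal norms and nonnegative inner product satisfy $\dist(v,\R v')^2\ge\frac12\|v-v'\|^2$. Apply this to corresponding generators of $E_S$ and $E_{S'}$, which lie in mutually orthogonal blocks. For $S'\ne S$ we get
\[
\dist(\Pi_Sw,E_{S'})^2\ge\frac12\Big(\frac{\alpha^2}9+\sum_{t=1}^m\kappa_t^2\ip{\Pi_Sw}{u_t}^2\Big)\ge\frac{s_S(w)^2}{18}.
\]
Suppose also $w\in V_{S'}$, and by symmetry that $s_{S'}(w)\le s_S(w)$. Then $\|\Pi_Sw-\Pi_{S'}w\|=\|P_Sw-P_{S'}w\|<s_S(w)/50$, a contradiction.

For the derivatives, fix $w\in V_S$ and put $s=s_S(w)$, $\tilde w=\Pi_Sw$ and $v=P_Sw$. Let $\tilde x_t=\ip{\tilde w}{u_t}$ for $1\le t\le m$, and set $\tilde x_0=x_0$ and $\tilde x_{m+1}=\tilde x_{m+2}=0$. The $u_t$-coordinate of $\nabla g(\tilde w)$ is at most $|\tilde x_{t-1}|+|\tilde x_t|+|\tilde x_{t+1}|$ in absolute value. The vectors $P_Su_t$, $1\le t\le m+1$, are orthogonal, and $\|P_Su_t\|\le\kappa_t$. Consecutive $\kappa_t$ differ by a factor of two, so
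\[
\|P_S\nabla g(\tilde w)\|^2\le C\sum_{t=0}^m\kappa_t^2\tilde x_t^2\le Cs^2 .
\]
The function $\psi=g\circ\Pi_S-g$ is quadratic with bounded Hessian, and
\[
\psi(w)=-\ip{P_S\nabla g(\tilde w)}v-\tfrac12\ip v{\nabla^2g\,v},\qquad
\nabla\psi(w)=-P_S\nabla g(\tilde w)-\nabla^2g\,v .
\]
As $\|v\|\le s$, we obtain $|\psi(w)|\le Cs^2$ and $\|\nabla\psi(w)\|\le Cs$.

Say that a function has order $k$ if its $j$th derivative at $w$ is $O(s^{k-j})$ for $0\le j\le3$. The quadratics $\psi$, $\|P_S\cdot\|^2$ and $s_S^2$ have order $2$. By the quotient and chain rules, the cutoff factor in $B_S$ has order $0$. Its product with $\psi$ therefore has order $2$. Finally,
\[
\Psi_S-\Psi=\psi J,\qquad J=\int_0^1\phi'(q+g-1-r+t\psi)\,dt .
\]
On $\|w\|\le30$, Lemma~\ref{lem:gate}(a) shows that $J,\nabla J,\nabla^2J$ are $O(1)$ and that $\nabla^3J=O(1/\alpha)$. The product rule and $\alpha\le s\le16$ finish the proof.
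\end{proof}

\paragraph{The losses.}
Let $a_{jS}=1$ if $j\in S$, and $a_{jS}=-n/(N-n)$ otherwise. Define
\[
f(w,j)=\frac{\mu_0}2\|w\|^2-4\ip{p_j}w+r(w)+\Psi(w)+\sum_Sa_{jS}B_S(w).
\]
Since $\sum_ja_{jS}=0$, the population risk is $G$. By Lemmas~\ref{lem:gate} and~\ref{lem:corr}, and because $n\alpha\ge1$, there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:reg}
\|\nabla f(w,j)-\nabla f(w,j')\|\le C_0n\alpha,\qquad\|\nabla^2f\|\le C_0/2,\qquad\|\nabla^3f\|\le C_0/\alpha .
\end{equation}

Consider the open set $U_S=\{\|P_Sw\|<\alpha/200\}\cup\{\|w\|>29\}$. On it $B_S=\Psi_S-\Psi$. A point of $U_S$ in the support of $B_{S'}$ lies in $V_S\cap V_{S'}$, so all other corrections vanish on $U_S$. By Lemma~\ref{lem:gate}(c), and by the estimate behind \eqref{eq:closed} when $\|w\|>29$, the empirical risk $F(\cdot,S)$ agrees on $U_S$ with
\[
\hat F_S(w)=\frac{\mu_0}2\|w\|^2-4\ip{p_S}w+r(w)+\phi\big(q(\Pi_Sw)+g(\Pi_Sw)-1-r(w)\big).
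\]
This function depends only on $\Pi_Sw$ and $\|w\|$.

\paragraph{Random rotation.}
Let $O$ be a Haar-random orthogonal matrix, and use the losses $f(O^\top w,j)$. Fix $S$ and the coins of the algorithm. First run the algorithm on $\hat F_S(O^\top\cdot)$, and count its output as one more query. This run depends on $O$ only through its restriction to $E_S$. Given that restriction, every query $w$ is fixed, and $(I-\Pi_S)O^\top w$ is uniform on a sphere in $E_S^\perp$ of radius at most $\|w\|$.

Take a $1/2$-net of the unit sphere of $X\cap E_S^\perp$, of size at most $5^{\dim X}$. The standard bound on spherical caps gives, for $\|w\|\le29$,
\[
\Pr\big(\|P_SO^\top w\|\ge\alpha/200\big)\le5^{\dim X}\exp(-cd\alpha^2).
\]
We have $\alpha\ge1/n$ and $d\ge Cn^2(n^2+\log Q)$. So with probability at least $0.95$, all $Q+1$ points $O^\top w$ lie in $U_S$. On this event, by induction on the queries, the run on the true empirical risk is identical.

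Since $u_{m+1}\in X\cap E_S^\perp$ and $\alpha/200\le x_0/2$, Lemma~\ref{lem:gap} applies to every point of $U_S$. Averaging over $O$, we find a fixed rotation for which the excess risk is at least $\Delta_0/2$ with probability at least $0.9$.

\paragraph{Rescaling.}
Put $D_0=D/29$ and $\alpha=L/(n\lambda D_0)$. The bounds $29L/(D\sqrt n)\le\lambda\le L/D$ give $\alpha\in[1/n,1/\sqrt n]$. Take $\mu_0=C_0\mu/\lambda$, which is admissible for small $c$, and use the losses
\[
\frac{\lambda D_0^2}{C_0}\,f(O^\top w/D_0,\ j).
\]
Their mean is $\mu$-strongly convex and has a minimizer of norm at most $D$. By \eqref{eq:reg}, their gradients differ by at most $L$ and their Hessians are bounded by $\beta$. Their Hessians have modulus $\lambda\min\{1,t/t_0\}$, where $t_0=L/(n\lambda)$. Since $\lambda\le\lambda_n$, we have $\omega(t_0)\ge\lambda_n\ge\lambda$. By concavity and monotonicity, the modulus is at most $\omega(t)$ for all $t$. So Assumption~\ref{as:main} holds, and the excess risk is at least $\lambda D_0^2\Delta_0/(2C_0)\ge c\lambda D^2/\log^2n$. \qed

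\subsection{Proof of Corollary \ref{cor:minimax}}

The output $0$ has excess risk at most $\beta D^2/2$. Inequality \eqref{eq:risk} always holds with $L$ in place of $\bar e$, and with $\sigma=0$ and $\eta T=D/L$ it gives $O(LD)$. Theorem~\ref{thm:util} gives the third upper bound.

For the lower bound, recall the classical two-point argument. Let $a=\min\{\beta,L/(8D\sqrt n)\}$, and let $f(w,\xi)=\frac a2\|w\|^2-\xi\ip wv$ for a fixed unit vector $v$. Here $\xi\in\{\pm L/2\}$ has mean $aD$ or $-aD$. By Pinsker's inequality the two laws of the sample have total variation distance below $1/3$. So every algorithm has expected excess risk at least $c\min\{\beta D^2,LD/\sqrt n\}$ under one of them.

Let $\lambda$ be as in Theorem~\ref{thm:lower}. If $\lambda<29L/(D\sqrt n)$, this classical bound is already at least $c\lambda D^2$. Otherwise Theorem~\ref{thm:lower} gives $c\lambda D^2/\log^2n$. The expression in the corollary is at most $\lambda D^2+\min\{\beta D^2,LD/\sqrt n\}$, which completes the proof. \qed

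\end{document}
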